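# A short proof of the Gaussian approximation for a portmanteau statistic with an increasing number of lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** The white noise test of Bai, Dette and Wu (2025) for multivariate locally stationary functional time series rests on a Gaussian approximation for a maximum of degenerate $U$-statistics. We give a short proof of this theorem that needs no cumulants, chaining or blocking. The errors are replaced by bounded variables with logarithmic memory. The variance is then bounded below by orthogonality, and a single Gaussian interpolation finishes the argument. Beyond textbook facts, only the inequalities of Hoeffding and Nazarov are used. The proof also gives a polynomial rate and allows more lags.

## 1 Introduction

Checking for serial correlation is usually one of the first steps in the analysis of a functional time series. Portmanteau tests for stationary data were developed by Gabrys and Kokoszka (2007) and Kokoszka, Rice and Shang (2017), among others. Bücher, Dette and Heinrichs (2023) treat locally stationary series, and Chang et al. (2026) test for functional white noise in high dimensions. Bai, Dette and Wu (2025), cited below as BDW, allow a multivariate non-stationary series, an unknown trend and a diverging number of lags. Their main result, Theorem 3.1, approximates the null distribution of the test statistic by that of a Gaussian maximum.

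Their proof, the only one we know, is long for three reasons. First, the effect of estimating the trend is controlled by a stochastic expansion and chaining. Second, the variance of the statistic is evaluated through cumulants of order up to eight and a case analysis of the lags. Finally, the summands are rearranged as in Dette and Wu (2021), their dependence measures are estimated, and the blocking argument of Zhang and Cheng (2018) is reworked for growing dependence.

In this paper each of these parts is replaced by a direct argument.

1. The statistic is a maximum over polynomially many points, and the bandwidth conditions leave a power of $n$ to spare. The trend can therefore be removed by a union bound and one algebraic identity.
2. Only a lower bound for the variance is needed. Terms whose four time points are far apart are almost orthogonal to all other terms. The other terms, which are the ones that call for cumulants, can be discarded without computing their variance.
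3. The summands stay in their natural order. The interpolation error of each coordinate carries a weight, and these weights sum to one. Hence only the length of one kernel window enters the bound.

The tools have well-known origins. Approximation by finite memory under the dependence measure of Wu (2005) is standard; Xiao and Wu (2014) and BDW use it for portmanteau statistics. BDW also use the fact that an isolated centered factor makes an expectation vanish, and our bound for the mean follows the case distinction of their Lemma B.3. Interpolation with a smooth maximum, including the stability of its weights, is taken from Chernozhukov, Chetverikov and Kato (2013). The expansion over two neighborhoods is the usual one in Stein's method (Barbour, Karoński and Ruciński, 1989; Röllin, 2013).

We prove the Gaussian comparison that we need, because the closest ready-made bounds do not suffice. Applied directly with bandwidth $\tau$, Corollary 1 of Chang, Chen and Wu (2024) and Lemma A.1 of Wu (2026) require $n\tau^3\to\infty$. This excludes the choice $\tau\asymp n^{-2/5}$ of BDW. The sharp bounds of Jirak, Peer and Wu (2026) concern stationary summands.

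## 2 The white noise hypothesis and the test statistic

### 2.1 The model

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, $|\cdot|_\infty$ for the largest absolute entry, and $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. The letter $C$ denotes constants that do not depend on $n$ or on any running index.

For fixed $p$, the observations are the $\mathbb R^p$-valued functions
$$
X_i(u)=\mathbf m(i/n,u)+\epsilon_i(u),\qquad \epsilon_i(u)=H(i/n,u,\mathcal F_i),\qquad i=1,\dots,n,
$$
recorded at $u=1/N,\dots,N/N$. Here $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$, the innovations $\eta_i$ are i.i.d., and $H(t,u,\mathcal F_0)$ is centered.

Let $\mathcal F_i^*$ be $\mathcal F_i$ with $\eta_0$ replaced by an independent copy. Local stationarity (BDW, Definition 2.1) means that for some $\chi\in(0,1)$, all $i\ge 0$ and all $t,t',u\in[0,1]$,
$$
\|H(t,u,\mathcal F_i)-H(t,u,\mathcal F_i^*)\|_1\le C\chi^i,\qquad
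\|H(t,u,\mathcal F_0)-H(t',u,\mathcal F_0)\|_2\le C|t-t'|. \tag{2.1}
$$
With $\Gamma_k(t,u)=\mathbb E[H(t,u,\mathcal F_0)H(t,u,\mathcal F_k)^\top]$, the null hypothesis is
$$
H_0:\quad \Gamma_k(t,u)=0\quad\text{for all }k\ge1\text{ and }t,u\in[0,1]. \tag{2.2}
$$

### 2.2 The statistic

The kernel $K$ is symmetric, vanishes outside $(-1,1)$ and has integral one. We take it to be bounded and almost everywhere continuous; the proof in BDW differentiates it. The residuals are
$$
\hat\epsilon_i(u)=X_i(u)-\sum_{j=1}^n\omega_{ij}X_j(u),
$$
where the $\omega_{ij}$ are deterministic smoothing weights with bandwidth $b$ (see Remark 3.2).

Let $s=s_n$ be the number of lags, $M=M_n\ge 0$ a gap parameter and $\tau$ a second bandwidth. Put $\nu=n\tau$ and
$$
\mathcal A=\{(l/n,j/N):\lceil\nu\rceil\le l\le n-\lceil\nu\rceil,\ 1\le j\le N\},\qquad
\mathbb L_i=\{1\le l\le n: M<|l-i|\le s\}.
$$
For $a=(t,u)\in\mathcal A$ we write $w_i=K((i/n-t)/\tau)$ and suppress the argument $u$. For an array $x=(x_i(u))$, with $x_i=0$ for $i\le0$, let $\phi_{i,k}(x)=x_{i-k}x_i^\top$ and
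$$
T_a(x)=\frac1{s\sqrt\nu}\sum_{k=1}^s\sum_{i=1}^n\sum_{l\in\mathbb L_i}w_iw_l\,\langle\phi_{i,k}(x),\phi_{l,k}(x)\rangle,\qquad T(x)=(T_a(x))_{a\in\mathcal A}. \tag{2.3}
$$
The test statistic (2.19) of BDW is $Q_n=\sqrt s\,|T(\hat\epsilon)|_\infty$.

Using the symmetry in $i$ and $l$ and setting $h=i-l$, we also have
$$
T_a(x)=\frac2{s\sqrt\nu}\sum_{\iota=(i,k,h)\in\mathcal I}w_iw_{i-h}Y_\iota(x),\qquad
Y_\iota(x)=\langle x_i,x_{i-h}\rangle\langle x_{i-k},x_{i-k-h}\rangle, \tag{2.4}
$$
where $\mathcal I=\{(i,k,h):1\le k\le s,\ M<h\le s,\ k+h<i\le n\}$.

## 3 Main result

**Assumption 3.1.**

1. There are $t_0,c_0>0$ such that $\mathbb E\exp(t_0|H_j(t,u,\mathcal F_0)|)\le c_0$ for all $t,u$ and all coordinates $j$.
2. $\inf_{t,u}\operatorname{tr}\{\Gamma_0^2(t,u)\}>0$.
3. For all $i,j,u$,
$$
|\omega_{ij}|\le \frac{C}{nb}\mathbf 1(|i-j|\le nb),\qquad
\Big|\mathbf m(i/n,u)-\sum_{j}\omega_{ij}\mathbf m(j/n,u)\Big|\le C\Big(b^2+\frac1{nb}\Big).
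$$

Part 1 is Assumption 3.1(1) of BDW, and part 2 follows from their Assumption 3.1(4). Part 3 records the properties of the trend estimator from which their proof starts. Their Assumption 3.1(2), on differentiability in $u$, is not needed.

For fixed $q,q'\ge2$ define, as in BDW,
$$
f_n=s(nN)^{1/q}\big(\nu^{-1}+N^{-1}\big)+\tau^{-2/q'}\rho_n,\qquad
\rho_n=s\sqrt\nu\,\{b^2+(nb)^{-1}\}+\sqrt{s\tau/b}.
$$

**Theorem 3.1.** *Assume (2.1), (2.2) and Assumption 3.1. Suppose that $N=O(n^\alpha)$ for some $\alpha\ge0$, that $s^2=o(\nu^\theta)$ for some $0\le\theta<1/5$, and that $\tau\to0$, $f_n\to0$, $M=o(s)$ and $s/\log n\to\infty$. Let $\mu=\mathbb ET(\epsilon)$, $\Sigma=\operatorname{Cov}T(\epsilon)$ and $G\sim\mathcal N(0,\Sigma)$.*

*(i) For some $\kappa>0$,*
$$
\sup_{x\in\mathbb R}\Big|\mathbb P\big(Q_n/\sqrt s\le x\big)-\mathbb P\big(|\mu+G|_\infty\le x\big)\Big|=O(n^{-\kappa}).
$$

*(ii) If $M>c\log n$ with $c\ge16/\log(1/\chi)$, the same holds with $\mu$ replaced by $0$.*

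**Remark 3.1.** This contains Theorem 3.1 of BDW, which assumes $\theta<1/11$ and asserts an error $o(1)$. Their vectors $\mathbf V_1,\dots,\mathbf V_{2\lceil\nu\rceil}$ rearrange the terms of (2.4) and satisfy $\sum_i\mathbf V_i=s\sqrt\nu\,T(\epsilon)$. If $(\mathbf Z_i)$ is centered Gaussian with the autocovariances of $(\mathbf V_i)$, then $(s\sqrt\nu)^{-1}\sum_i\mathbf Z_i$ has the law of $G$. Thus (ii) is their conclusion.

BDW leave $c$ unspecified and take it large in the proof. Their Lemma B.3 uses $\chi^{m/8}=O(1/n)$ for $m=\lfloor c\log n/4\rfloor$, that is, $c\ge32/\log(1/\chi)$. Part (i) covers every smaller $c$ as well, with $\mathbb E\mathbf Z_i=\mathbb E\mathbf V_i$. We do not revisit their bootstrap theorems, or the variant with a supremum over continuous $(t,u)$ in their display (2.14).

**Remark 3.2.** BDW print the weights $\omega_{ij}=(nb)^{-1}K(x_{ij})$, where $x_{ij}=(j-i)/(nb)$. When $t=i/n$ is within $b$ of an endpoint, the proof of their Proposition A.1 multiplies these weights by the local linear factor
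$$
\frac{K_2-K_1x_{ij}}{K_0K_2-K_1^2},\qquad K_l=\int_{-t/b}^{(1-t)/b}x^lK(x)\,dx .
$$
That proof uses that this factor is bounded and that the bias is $O(b^2+(nb)^{-1})$, which is our Assumption 3.1(3). For a smooth kernel, and a trend that is bounded together with two derivatives in $t$, the bias bound follows from Taylor's formula. Indeed, Riemann sums give $\sum_j\omega_{ij}=1+O((nb)^{-1})$ and $\sum_j\omega_{ij}x_{ij}=O((nb)^{-1})$.

Some boundary correction is necessary for the theorem to be true. Take $p=1$, $K\ge0$, $\mathbf m\equiv10$ and independent random signs $\epsilon_i(u)=\eta_i$. Since $\tau/b\to0$, the uncorrected weights have $\sum_j\omega_{ij}\to1/2$ for $i\le2\lceil\nu\rceil$. For these $i$ we eventually have $\hat\epsilon_i\ge3$, so $Q_n/\sqrt s\ge s\sqrt\nu/C$. On the other hand, each $Y_\iota(\epsilon)$ is a nonempty product of distinct signs, and at most two triples give the same product. Hence $\mu=0$, $\Sigma_{aa}\le C$ and $|G|_\infty=O_{\mathbb P}(\sqrt{\log n})$.

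## Appendix

Appendix A replaces the residuals by bounded variables with short memory. Appendix B bounds the variance and the mean, proves the Gaussian comparison and deduces Theorem 3.1. We quote two results.

* **Hoeffding's inequality** (Hoeffding, 1963). If $S$ is a sum of at most $J$ independent variables with values in $[-B,B]$, then $\mathbb P(|S-\mathbb ES|>xB\sqrt J)\le2e^{-x^2/2}$ for $x>0$.
* **Nazarov's inequality** (Nazarov, 2003; in this form, Chernozhukov, Chetverikov and Kato, 2017, Theorem 1). Let $G$ be centered Gaussian in $\mathbb R^d$ with all coordinate variances at least $\sigma^2>0$. For $z\in\mathbb R^d$ and $\varepsilon>0$, with inequalities read coordinatewise,
$$
\mathbb P(G\le z+\varepsilon)-\mathbb P(G\le z)\le\frac\varepsilon\sigma\big(\sqrt{2\log d}+2\big).
$$

## A Preliminaries

The common hypotheses of Theorem 3.1 are in force from now on, and $n$ is large. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. A sequence is called *small* if it is $O(n^{-\kappa})$ for some $\kappa>0$. Logarithmic factors do not affect smallness.

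### A.1 Auxiliary results

From $f_n\le1$ we get $\nu\ge n^{1/q}$, $\tau\le b$ and $\sqrt\nu\,b^2\le1$. The last two give $\tau\le n^{-1/5}$. Moreover, $\rho_n\le\tau^{2/q'}$ and $s\le\nu^{\theta/2}\le n^{\theta/2}$. Since $\theta<1/5$,
$$
\rho_n,\qquad s\sqrt\tau\qquad\text{and}\qquad s^5/\sqrt\nu\qquad\text{are small.} \tag{A.1}
$$
We will also use $b\le1\le nb$, $s=o(\nu)$ and $s^2\le n$. At most $3\nu$ of the $w_i$ are nonzero, so
$$
\frac2{s\sqrt\nu}\sum_{\iota\in\mathcal I}|w_iw_{i-h}|\le Cs\sqrt\nu\le Cn. \tag{A.2}
$$

**Lemma A.1.** *Let $\epsilon_i^{(r)}=\mathbb E(\epsilon_i\mid\eta_{i-r},\dots,\eta_i)$.*

*(i) $\|\epsilon_i-\epsilon_i^{(r)}\|_8\le C\chi^{r/16}$.*

*(ii) There are an integer $m\asymp\log n$ and centered functions $e_i=e_i(u)$ of $\eta_{i-m},\dots,\eta_i$ with $|e_i|\le2m$ and $\|\epsilon_i-e_i\|_8\le n^{-\alpha-3}$.*

*(iii) For $i\ne j$ and each $u$, $|\mathbb E\epsilon_i\epsilon_j^\top|+|\mathbb Ee_ie_j^\top|\le C|i-j|/n$.*

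*Proof.* The inequalities of Jensen and Hölder give $\mathbb E\exp(t_0|\epsilon_i^{(r)}|/p)\le\mathbb E\exp(t_0|\epsilon_i|/p)\le c_0$. So moments of any fixed order are uniformly bounded.

(i) The increment $\epsilon_i^{(j)}-\epsilon_i^{(j-1)}$ is a conditional expectation of the change in $\epsilon_i$ caused by resampling $\eta_{i-j}$. By (2.1) its $L^1$ norm is at most $C\chi^j$. Summing over $j>r$ and using martingale convergence gives $\|\epsilon_i-\epsilon_i^{(r)}\|_1\le C\chi^r$. Now apply $\mathbb E|\xi|^8\le(\mathbb E|\xi|\,\mathbb E|\xi|^{15})^{1/2}$.

(ii) Let $e_i$ be $\epsilon_i^{(m)}\mathbf 1(|\epsilon_i^{(m)}|\le m)$ minus its mean. By (i) and the Cauchy–Schwarz inequality,
$$
\|\epsilon_i-e_i\|_8\le C\chi^{m/16}+C\exp\{-t_0m/(16p)\}.
$$
Take $m=\lceil A\log n\rceil$ with a large constant $A$.

(iii) Under $H_0$, the vectors $\epsilon_i$ and $H(i/n,u,\mathcal F_j)$ are uncorrelated. By (2.1), the latter is within $C|i-j|/n$ of $\epsilon_j$ in $L^2$. This proves the bound for $\epsilon$, and (ii) transfers it to $e$. ∎

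Hölder's inequality gives $\|Y_\iota(\epsilon)\|_2\le C$ and $\|Y_\iota(\epsilon)-Y_\iota(e)\|_2\le Cn^{-3}$. By (A.2) we get $\|T_a(\epsilon)\|_2\le Cn$ and $\|T_a(\epsilon)-T_a(e)\|_2\le Cn^{-2}$. Therefore
$$
|\mathbb ET(e)-\mu|_\infty+|\operatorname{Cov}T(e)-\Sigma|_\infty\le C/n. \tag{A.3}
$$

### A.2 Removing the trend

**Proposition A.1.** *With probability $1-O(1/n)$, we have $|T(\hat\epsilon)-T(e)|_\infty\lesssim\rho_n$.*

*Proof.* Let $S$ be a sum of at most $J$ real functions of the innovations, each bounded by $B$. Suppose that each shares innovations with fewer than $D$ of the others. Greedy coloring splits the terms into $D$ classes of independent variables, as in Janson (2004). Hoeffding's inequality for each class gives
$$
\mathbb P\big(|S-\mathbb ES|>DB\sqrt J\log n\big)\le2D\exp\{-(\log n)^2/2\}.
$$
We apply this to the entries of two kinds of sums.

* For $\sum_j\omega_{ij}e_j$, take $J=3nb$, $B=Cm/(nb)$ and $D=2m+1$. The mean is zero.
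* For $\sum_{l\in\mathbb L_i}w_l\phi_{l,k}(e)$, take $J=2s$, $B=Cm^2$ and $D=3(2m+1)$. Indeed, terms $l$ and $l'$ share innovations only if $l-l'$ is within $m$ of $0$, $k$ or $-k$. The mean is $O(s^2/n)=O(1)$ by Lemma A.1(iii).

There are only polynomially many such sums. Also, Markov's inequality gives $\mathbb P(|\epsilon_i-e_i|>1/n)\le n^{-\alpha-2}$ for each of the $nN$ pairs $(i,u)$. So with probability $1-O(1/n)$, simultaneously for all $i\le n$, $k\le s$ and $a\in\mathcal A$,
$$
\Big|\sum_j\omega_{ij}e_j\Big|\lesssim(nb)^{-1/2},\qquad
\Big|\sum_{l\in\mathbb L_i}w_l\phi_{l,k}(e)\Big|\lesssim\sqrt s,\qquad
|\epsilon_i-e_i|\le\frac1n .
$$
On this event, Assumption 3.1(3) gives $|\hat\epsilon_i-e_i|\lesssim\delta$, where $\delta=b^2+(nb)^{-1/2}\le2$. Since $|e_i|\le2m$, the differences $\Delta_{i,k}=\phi_{i,k}(\hat\epsilon)-\phi_{i,k}(e)$ also satisfy $|\Delta_{i,k}|\lesssim\delta$. By the symmetry of (2.3) in $i$ and $l$,
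$$
|T_a(\hat\epsilon)-T_a(e)|
=\frac1{s\sqrt\nu}\Big|\sum_{k,i}w_i\Big\langle\Delta_{i,k},\sum_{l\in\mathbb L_i}w_l\{2\phi_{l,k}(e)+\Delta_{l,k}\}\Big\rangle\Big|
\lesssim\sqrt\nu\,\delta\,(\sqrt s+s\delta).
$$
The right side is at most $\sqrt{s\nu}\,b^2+\sqrt{s\tau/b}+2s\sqrt\nu\{b^4+(nb)^{-1}\}\le3\rho_n$. ∎

## B Proof of Theorem 3.1

### B.1 The variance and the mean

**Lemma B.1.** $\liminf_{n\to\infty}\min_{a\in\mathcal A}\Sigma_{aa}>0$.

*Proof.* By (A.3) it suffices to bound $\operatorname{Var}T_a(e)$ from below. Fix $a=(t,u)$ and write $Y_\iota=Y_\iota(e)$ and $\Gamma=\Gamma_0(t,u)$. All estimates are uniform in $a$.

The *sites* of $\iota=(i,k,h)$ are $i$, $i-h$, $i-k-h$ and $i-k$. Call $\iota$ *separated* if its sites are more than $3m$ apart, that is, if $k,h,|k-h|>3m$. In that case $Y_\iota$ is linear in each of four independent centered vectors, so $\mathbb EY_\iota=0$.

Let $\iota$ be separated and let $\iota'\in\mathcal I$ be arbitrary. Suppose that some site $j$ of $\iota$ has no site of $\iota'$ within distance $m$. Then $e_j$ is independent of the other seven vectors, and $\mathbb EY_\iota Y_{\iota'}=0$.

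Otherwise the eight sites form four pairs, each with one site of $\iota$ and one of $\iota'$, because no site can be within $m$ of two sites of $\iota$. For given $\iota$ this happens for $O(m^4)$ triples $\iota'$. Different pairs are more than $m$ apart, so they depend on disjoint sets of innovations. Expanding the inner products therefore writes $\mathbb EY_\iota Y_{\iota'}$ as a sum of $p^4$ products of four covariances, one for each pair. There are two cases.

* Some pair consists of two different sites. Then $\mathbb EY_\iota Y_{\iota'}=O(m/n)$ by Lemma A.1(iii).
* The two triples have the same sites. Then $\iota'$ is $(i,k,h)$ or $(i,h,k)$, and so $\iota'$ is itself separated.

For the second case, let $A_1,\dots,A_4$ be the covariance matrices of $e_i$, $e_{i-h}$, $e_{i-k-h}$ and $e_{i-k}$. By independence,
$$
\mathbb EY_{(i,k,h)}^2=\operatorname{tr}(A_1A_2)\operatorname{tr}(A_3A_4),\qquad
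\mathbb EY_{(i,k,h)}Y_{(i,h,k)}=\operatorname{tr}(A_1A_2A_3A_4).
$$
If $w_i\ne0$, each $A_j$ equals $\Gamma+O(\tau)$ by (2.1) and Lemma A.1(ii). The triple $(i,h,k)$ belongs to $\mathcal I$ exactly when $k>M$.

Write $T_a(e)=S+R$, where $S$ collects the separated terms of (2.4). The second case never contributes to $\operatorname{Cov}(S,R)$. Dropping $\operatorname{Var}R\ge0$, we obtain
$$
\begin{aligned}
\operatorname{Var}T_a(e)&\ge\operatorname{Var}S+2\operatorname{Cov}(S,R)\\
&=\frac4{s^2\nu}\sum_{\iota\text{ separated}}w_i^2w_{i-h}\Big\{w_{i-h}(\operatorname{tr}\Gamma^2)^2+\mathbf 1(k>M)\,w_{i-k}\operatorname{tr}\Gamma^4\Big\}+O\Big(\tau+\frac{m^5}n\Big).
\end{aligned}
$$

Consider all triples with $w_i\neq0$ and $1\le k,h\le s$. All but $O((M+m)s\nu+s^3)=o(s^2\nu)$ of them are separated elements of $\mathcal I$ with $k>M$. Since $s=o(\nu)$ and $K$ is bounded and almost everywhere continuous, dominated convergence gives
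$$
\nu^{-1}\sum_iw_i^2w_{i-h}w_{i-k}\to\int K^4
$$
uniformly in $k,h\le s$. This sum does not depend on $t$, because $nt$ is an integer. Thus
$$
\operatorname{Var}T_a(e)\ge4\big\{(\operatorname{tr}\Gamma^2)^2+\operatorname{tr}\Gamma^4\big\}\int K^4-o(1),
$$
and Assumption 3.1(2) completes the proof. ∎

**Lemma B.2.** *If $M>c\log n$ with $c\ge16/\log(1/\chi)$, then $|\mu|_\infty\le Cs\sqrt\tau$.*

*Proof.* Let $r=\lfloor M/2\rfloor$ and $y_i=\epsilon_i^{(r)}$. Lemma A.1(i) gives $\|\epsilon_i-y_i\|_8\le Cn^{-1/2}$. Take $\iota=(i,k,h)\in\mathcal I$ and note that $h>2r$.

If $k>r$, then $y_i$ is centered and independent of the other three vectors, so $\mathbb EY_\iota(y)=0$. If $k\le r$, then $\phi_{i,k}(y)$ and $\phi_{i-h,k}(y)$ are independent, and Lemma A.1(iii) gives
$$
\mathbb EY_\iota(y)=\langle\mathbb E\phi_{i,k}(y),\mathbb E\phi_{i-h,k}(y)\rangle=O(s/n+n^{-1/2}).
$$
In both cases $|\mathbb EY_\iota(\epsilon)|\le Cn^{-1/2}$ by Hölder's inequality. Now (A.2) gives $|\mu_a|\le Cs\sqrt{\nu/n}=Cs\sqrt\tau$. ∎

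### B.2 A Gaussian approximation for sparse summands with finite memory

**Proposition B.1.** *Let $\xi_1,\dots,\xi_n$ be centered random vectors in $\mathbb R^d$ with $|\xi_i|_\infty\le B$, where $\xi_i$ is a function of $\eta_{i-D},\dots,\eta_i$ and $D\ge1$. Suppose that for each coordinate $a$, all but at most $J$ of the variables $\xi_{1a},\dots,\xi_{na}$ vanish identically. Let $W=\sum_i\xi_i$, and let $G\sim\mathcal N(0,\Sigma)$ with $\min_a\Sigma_{aa}\ge\sigma^2>0$ and $|\Sigma-\operatorname{Cov}W|_\infty\le\gamma$. Then for $0<\beta\le1/(DB)$, with an absolute constant $C$,*
$$
\sup_{z\in\mathbb R^d}|\mathbb P(W\le z)-\mathbb P(G\le z)|\le C\Big\{\beta^3JD^2B^3+\beta^2\gamma+\frac{(1+\log d)^{3/2}}{\sigma\beta}\Big\}.
$$

*Proof.* **Step 1: smoothing.** Fix a smooth function $g$ with $\mathbf 1_{(-\infty,0]}\le g\le\mathbf 1_{(-\infty,1]}$. For $z\in\mathbb R^d$ put
$$
F(x)=\log\sum_a\exp\{\beta(x_a-z_a)\},\qquad f=g\circ F,\qquad \pi_a(x)=\exp\{\beta(x_a-z_a)-F(x)\}.
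$$
Then $\sum_a\pi_a=1$ and
$$
\mathbf 1(x\le z-\beta^{-1}\log d)\le f(x)\le\mathbf 1(x\le z+\beta^{-1}).
$$
By Nazarov's inequality, it suffices to prove for every $z$ that
$$
|\mathbb Ef(W)-\mathbb Ef(G)|\le C(\beta^3JD^2B^3+\beta^2\gamma). \tag{B.1}
$$

We have $\partial_aF=\beta\pi_a$ and $\partial_{a'}\pi_a=\beta\pi_a\{\mathbf 1(a=a')-\pi_{a'}\}$. Differentiating $\partial_af=\beta g'(F)\pi_a$ therefore gives
$$
\sum_{a'}|\partial_{aa'}f|\le C\beta^2\pi_a,\qquad\sum_{a',a''}|\partial_{aa'a''}f|\le C\beta^3\pi_a. \tag{B.2}
$$
Also $\pi_a(x-y)\le\exp(2\beta|y|_\infty)\pi_a(x)$. Since $\beta DB\le1$, integration along a segment shows that for $|y|_\infty,|y'|_\infty\le5DB$,
$$
\sum_{a'}|\partial_{aa'}f(x-y)-\partial_{aa'}f(x-y')|\le C\beta^3DB\,\pi_a(x). \tag{B.3}
$$

**Step 2: interpolation.** Take $G$ independent of the innovations, and let $Z_v=\sqrt v\,W+\sqrt{1-v}\,G$. For $0<v<1$, Gaussian integration by parts gives
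$$
2\frac{d}{dv}\mathbb Ef(Z_v)=\sum_{a}\sum_iv^{-1/2}\,\mathbb E[\xi_{ia}\partial_af(Z_v)]-\sum_{a,a'}\Sigma_{aa'}\,\mathbb E\partial_{aa'}f(Z_v). \tag{B.4}
$$
Let $U_i=\sum_{|j-i|\le D}\xi_j$ and $U_i'=\sum_{|j-i|\le2D}\xi_j$. The entries of both vectors are bounded by $5DB$. The centered vector $\xi_i$ is independent of $Z_v-\sqrt v\,U_i$. Hence $\mathbb E[\xi_{ia}\partial_af(Z_v-\sqrt v\,U_i)]=0$, and
$$
v^{-1/2}\,\mathbb E[\xi_{ia}\partial_af(Z_v)]=\int_0^1\sum_{a'}\mathbb E\big[\xi_{ia}U_{ia'}\,\partial_{aa'}f(Z_v-\lambda\sqrt v\,U_i)\big]\,d\lambda .
$$
Replace the argument of $\partial_{aa'}f$ by $Z_v-\sqrt v\,U_i'$. This vector is independent of $(\xi_i,U_i)$, so the expectation factorizes. Then replace the argument by $Z_v$. Both replacements are controlled by (B.3) with $x=Z_v$, and we obtain
$$
\Big|v^{-1/2}\,\mathbb E[\xi_{ia}\partial_af(Z_v)]-\sum_{a'}\mathbb E[\xi_{ia}U_{ia'}]\,\mathbb E\partial_{aa'}f(Z_v)\Big|\le C\beta^3D^2B^3\,\mathbb E\pi_a(Z_v).
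$$
For each $a$, the left side vanishes for all but $J$ indices $i$. Moreover, $\sum_i\mathbb E[\xi_{ia}U_{ia'}]=\operatorname{Cov}(W_a,W_{a'})$. With (B.2), it follows that (B.4) is bounded in absolute value by
$$
C(\beta^3JD^2B^3+\beta^2\gamma)\sum_a\mathbb E\pi_a(Z_v)=C(\beta^3JD^2B^3+\beta^2\gamma).
$$
Integrating over $v$ proves (B.1). ∎

### B.3 Completion of the proof

Let $W=T(e)-\mathbb ET(e)$. By (2.4), $W=\sum_{i=1}^n\xi_i$ with
$$
\xi_{ia}=\frac{2w_i}{s\sqrt\nu}\sum_{k,h:\ \iota=(i,k,h)\in\mathcal I}w_{i-h}\{Y_\iota(e)-\mathbb EY_\iota(e)\}.
$$
We apply Proposition B.1 to the vectors $(\xi_i,-\xi_i)$ and the Gaussian vector $(G,-G)$. By Lemma A.1(ii) and (A.3) we may take
$$
d\le2nN,\qquad D=2s+m\le3s,\qquad B=Cm^4s/\sqrt\nu,\qquad J=3\nu,\qquad\gamma=C/n.
$$
By Lemma B.1, $\sigma$ can be chosen independent of $n$.

Set $\beta=(\sqrt\nu/s^5)^{1/4}$, so that $1/\beta$ is small by (A.1). Then
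$$
\beta DB\lesssim\beta^{-3},\qquad\beta^3JD^2B^3\lesssim\beta^3s^5/\sqrt\nu=1/\beta,\qquad\beta^2\gamma\le C/\beta .
$$
In particular, $\beta DB\le1$ for large $n$. For any deterministic vector $\mu'$, the event $\{|\mu'+W|_\infty\le x\}$ has the form $\{(W,-W)\le z\}$. Proposition B.1 therefore yields
$$
\sup_{\mu',\,x}\big|\mathbb P(|\mu'+W|_\infty\le x)-\mathbb P(|\mu'+G|_\infty\le x)\big|\lesssim1/\beta. \tag{B.5}
$$

Take $\mu'=\mu$ for part (i) and $\mu'=0$ for part (ii). By (A.3), and by Lemma B.2 and (A.1) in the second case, $|\mathbb ET(e)-\mu'|_\infty$ is small. Proposition A.1 and (A.1) then provide a small sequence $\varepsilon_n>0$ such that
$$
\big|Q_n/\sqrt s-|\mu'+W|_\infty\big|\le\varepsilon_n\qquad\text{with probability }1-O(1/n).
$$
Combine this with (B.5). Uniformly in $x$ and up to a small error, $\mathbb P(Q_n/\sqrt s\le x)$ lies between
$$
\mathbb P(|\mu'+G|_\infty\le x-\varepsilon_n)\qquad\text{and}\qquad\mathbb P(|\mu'+G|_\infty\le x+\varepsilon_n).
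$$
By Nazarov's inequality for $(G,-G)$, both differ from $\mathbb P(|\mu'+G|_\infty\le x)$ by $O(\varepsilon_n\sqrt{\log n})$, which is small. This proves Theorem 3.1. ∎
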